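\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-Optimal Kernel Matrix Approximation\\ via Sketched Hyperspherical Harmonics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized algorithm that factors the matrix of an isotropic kernel to a prescribed entrywise tolerance, with a rank that is provably close to the smallest possible. Its cost is nearly linear in the number $N$ of points and polynomial in the dimension. For a positive semidefinite kernel on any dataset, the rank is within a factor $\cO(\log N)$ of the least rank of \emph{any} matrix meeting the same tolerance. For an arbitrary kernel on two datasets, it is within $\cO(\log N)$ of the least rank that meets half the tolerance for all data in the enclosing ball. The harmonic decomposition factorization of Ryan and Damle has no guarantee of either kind, and the number of harmonics it evaluates can be exponential in the degree of its expansion. We compress the harmonics without listing them. Under the Orthogonal Vectors conjecture, the first guarantee extends neither to indefinite kernels nor to distinct datasets.
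\end{abstract}

\section{Introduction}
Many methods in machine learning spend most of their time on a matrix
\[
K_{ij}=k(\|x_i-y_j\|),\qquad x_i\in\cX,\quad y_j\in\cY,
\]
where $\cX,\cY$ are lists of $N$ points in $\R^d$. When $N$ is large, $K$ is replaced by a low-rank factorization. Ideally the user names a tolerance $\eps$, and the algorithm finds a factorization of nearly the least possible rank without ever forming $K$.

Ryan and Damle~\cite{RD} approach this goal with their harmonic decomposition factorization (HDF). It replaces $k$ by a polynomial of degree $p$, expands that polynomial in hyperspherical harmonics, and truncates the radial coefficients by an SVD. They prove an entrywise error bound and a running time of
\[
\cO\big(N(R+\mathbf H_{p/2}\,d+p^2s)+p^4\big),\qquad
\mathbf H_q=\binom{q+d-1}{d-1}+\binom{q+d-2}{d-1},
\]
where $R$ is the output rank, $s$ is the largest radial rank, and $\mathbf H_q$ counts the harmonics of degree at most $q$. Two problems remain. First, the near-optimality of $R$ is observed in experiments but not proved. Second, a degree that survives truncation contributes all of its harmonics, so rank and time can grow like $d^{p/2}$ however simple the data are. Ryan and Damle ask whether the harmonics can be compressed as well. We address both problems.

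\subsection{Contributions}
Let $d,N\ge2$ and $0<\eps\le1/2$. After translation and scaling, the data lie in the ball $\BB$ of radius $1/2$ about the origin, and $|k|\le1$ on $[0,1]$. As in~\cite{RD}, we start from an even polynomial $k_p$ of degree at most $p$, where $p\ge2$ is even. We require
\begin{equation}\label{eq:cheb}
|k-k_p|\le\eps/20\quad\text{on }[0,1].
\end{equation}
Write $\|A\|_{\max}=\max_{ij}|A_{ij}|$. Let $\rank_\eps(A)$ be the least integer $r\ge1$ such that some matrix of rank at most $r$ is within $\eps$ of $A$ in this norm. Let $r_\BB(\eps)$ be the supremum of $\rank_\eps(K)$ over all finite datasets in $\BB$. No valid rank bound depending only on $k,d,\eps$ can be smaller than $r_\BB(\eps)$.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that receives the tolerance $\eps$, but no rank, and returns $U,V\in\R^{N\times R}$ and $W\in\R^{R\times R}$. With probability at least $1-1/N$,
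\[
\|K-UWV^T\|_{\max}\le\eps,\qquad R\le C\,r\log N,
\]
where $C$ is an absolute constant, and $r$ and the running time are as follows.
\begin{enumerate}
\item[(a)] For every $k,\cX,\cY$ one can take $r=r_\BB(\eps/2)$. The time is
\[
Nr\poly(d,p,\log N)+\poly(r,d,p,\log(N/\eps)).
\]
\item[(b)] If the kernel is positive semidefinite on $\BB$ and $\cX=\cY$, one can take $r=\rank_\eps(K)$, with the same time bound. Moreover $U=V$ and $W\succeq0$.
\item[(c)] If in (b) we have $k(s)=\int_{[0,\infty)}e^{-\alpha s^2}d\mu(\alpha)$ for a positive measure $\mu$ whose moments over bounded intervals are available, the time is
\[
\cO\big(NR\,d^3\log^6(Ndp/\eps)+R^3\big).
\]
\end{enumerate}
\end{theorem}

In (b) and (c) the comparison is with the best approximation of the given matrix, at the same tolerance, and nothing is assumed about the data. By Schoenberg's theorem~\cite{Sch}, the mixtures in (c) are the continuous isotropic kernels that are positive semidefinite in every dimension. They include the Gaussian, Cauchy and Mat\'ern kernels tested in~\cite{RD}. For these, $p$ enters only through $\log p$, so roughness and short lengthscales cost little beyond their effect on the optimal rank. Proposition~\ref{prop:hard} shows, conditionally, that both hypotheses of (b) are needed.

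\section{Prior Work}
One line of work bounds the rank in terms of the kernel and its domain. Polynomial expansions give bounds that are binomial in $d$ and $p$~\cite{WLD,RD}, and Altschuler and Parrilo~\cite{AP} replace $d$ by the dimension of a variety containing the data. Random features and projections give rank about $\eps^{-2}\log N$ for positive semidefinite kernels and for certain power series~\cite{RR,ALSV,Bud}. Mahabadi, Silwal and Wagner~\cite{MSW} compute such features in near-linear time. Random Gegenbauer features~\cite{HZA} use harmonics to obtain spectral guarantees. These results do not compare the output with $\rank_\eps(K)$ for the matrix at hand.

A second line makes that comparison, for general matrices, but loses in the error. Let $r=\rank_\eps(K)$. Pseudo-skeletons with $2r-1$ rows and columns achieve error $4r\eps$~\cite{OZ}. Ullrich~\cite{Ull} refines this bound using Hilbert numbers and proves a version for the Nystr\"om method. Woodruff and Yasuda~\cite{WY}, improving on~\cite{CGK}, achieve error $\cO(\sqrt r)\,\eps$ with $\cO(r\log N)$ columns, and show that this loss is nearly unavoidable for column subsets. For kernel matrices, Theorem~\ref{thm:main}(b) has the same order of rank with error $\eps$, and it does not read the matrix.

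Several of our tools are borrowed. Keeping a leading part exactly and randomizing the remainder is classical in approximation theory (see~\cite{DT}), and appears in Gaussian process sampling~\cite{WBT}. Lee and Shraibman~\cite{LS} combine a semidefinite program with random projection to approximate the $\eps$-rank of sign matrices up to a polynomial. The sketch in Lemma~\ref{lem:sketch} is a form of the tensor-train projection of~\cite{RaRa}; see also~\cite{AKK,CDF}. We claim no novelty for it. The sample-and-discard loop follows~\cite{CLM,CGK}. Lemma~\ref{lem:indep} adapts an inverse-trace argument of de Hoog and Hegland and of Osinsky, described in~\cite{Ull}. The potential in Appendix~\ref{app:indef} is a variant of the log-det heuristic~\cite{FHB}, and the hardness reduction is in the style of~\cite{BIS,ACSS}.

\section{Methods}
\subsection{Overview}
Like HDF, the algorithm has an analytic stage and a data-dependent stage. The analytic stage writes the kernel as an inner product of feature vectors. These may have exponentially many coordinates, but the coordinates are products along the paths of a small graph, which makes them cheap to sketch. The data-dependent stage keeps the projection onto a few sampled feature vectors exactly and sketches the residual. With about $m$ samples it only needs the squared residuals to be $\cO(\eps\sqrt m)$, because a sketch of size $\cO(m\log N)$ recovers the factor $\sqrt m$. We will see that an $\eps$-rank of order $m$ forces the residuals down to exactly this level.

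\subsection{Methodology}
We count operations on real numbers. Elementary functions, rounding, table lookups and random samples have unit cost, and symmetric eigendecompositions have cubic cost. We use the ellipsoid method~\cite{GLS} in the following form. Suppose a convex set is given by linear and semidefinite constraints, lies in a known ball, and contains some ball of known radius. Then we can find a point of the set that minimizes a linear function to a prescribed additive accuracy, in time polynomial in the size of the description and the logarithms of the scales involved.

A \emph{layered graph of depth $h$} has vertex layers $0,\dots,h$, with a single source in layer $0$ and a single sink in layer $h$. Edges join consecutive layers and may be parallel. Let $\Pi$ be the set of source--sink paths. Real edge weights $c_e$ define a \emph{path vector}
\[
f\in\R^\Pi,\qquad f_\pi=\prod_{e\in\pi}c_e .
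\]
It has \emph{width} $\omega$ if at most $\omega$ weights are nonzero. One pass through the layers computes the inner product of two such vectors in time $\cO(\omega)$.

Fix an even integer $\tau\ge2$ and put $b=h\tau$. Give each edge an independent $b\times b$ matrix $\Gamma_e$ with independent $\mathcal N(0,1/b)$ entries, and independently draw $\gamma\sim\mathcal N(0,I_b)$. With $\mathbf e$ a fixed unit vector, define a linear functional on all of $\R^\Pi$ by
\[
z(f)=\sum_{\pi=(e_1,\dots,e_h)}f_\pi\,\gamma^T\Gamma_{e_h}\cdots\Gamma_{e_1}\mathbf e .
\]
On a path vector it can be evaluated layer by layer in time $\cO(\omega b^2)$. A \emph{sketch of size $M$} is the map $Zf=M^{-1/2}(z_1(f),\dots,z_M(f))$ built from independent copies of $z$.

\begin{lemma}\label{lem:sketch}
There is an absolute constant $C_0\ge1$ such that, for $M\ge\tau$ and any $f,g\in\R^\Pi$ (not necessarily path vectors), with probability at least $1-2^{-\tau}$,
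\[
|\ip{Zf}{Zg}-\ip fg|\le C_0\sqrt{\tau/M}\,\|f\|\|g\|.
\]
\end{lemma}
\begin{proof}
Assume $\|f\|=\|g\|=1$. The random coefficient of $f_\pi$ in $z(f)$ has variance one. Coefficients of distinct paths are uncorrelated, since some $\Gamma_e$ occurs in exactly one of them. Hence $\E z(f)z(g)=\ip fg$.

For a path $\sigma$ from layer $j$ to the sink, let
\[
s_\sigma=\sum_{e_1,\dots,e_j}f_{(e_1,\dots,e_j,\sigma)}\Gamma_{e_j}\cdots\Gamma_{e_1}\mathbf e,
\]
and let $Y_j$ be the sum of $\|s_\sigma\|^2$ over these paths. Then $Y_0=1$ and $s_\sigma=\sum_e\Gamma_es_{(e,\sigma)}$. Conditionally on the earlier layers, $\|s_\sigma\|^2$ has the law of $\sum_e\|s_{(e,\sigma)}\|^2\cdot\chi_b^2/b$. For an integer $1\le i\le\tau$ we have $\E(\chi_b^2/b)^i=\prod_{l<i}(1+2l/b)\le\exp(i^2/b)$. Minkowski's inequality therefore gives $\E Y_j^i\le\exp(i^2/b)\,\E Y_{j-1}^i$, and so $\E Y_h^i\le e^i$. Given the matrices, $z(f)\sim\mathcal N(0,Y_h)$. Thus $\E z(f)^{2i}\le(2e)^ii!$, and by Cauchy--Schwarz $\E|z(f)z(g)|^i\le(2e)^ii!$.

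A standard Laplace variable has $i$th moment $i!$ for even $i$. Symmetrizing and comparing the expanded $\tau$th powers term by term, with independent Laplace variables $\xi_l$, we get
\[
\Big\|\sum_{l=1}^M\big(z_l(f)z_l(g)-\ip fg\big)\Big\|_{L^\tau}\le4e\Big\|\sum_{l=1}^M\xi_l\Big\|_{L^\tau}=\cO(\sqrt{M\tau}+\tau).
\]
The last step is Bernstein's inequality. Markov's inequality finishes the proof.
\end{proof}

\subsection{Analytic Expansion}\label{sec:exp}
Let $\Upsilon_\ell^i$, $1\le i\le H_\ell$, be real harmonics of degree $\ell$ that are orthonormal for the uniform probability measure on $S^{d-1}$. Let $\hat C_\ell$ be the corresponding Gegenbauer polynomial, scaled so that $\hat C_\ell(1)=1$. The addition theorem reads
\begin{equation}\label{eq:add}
\hat C_\ell(u^Tu')=H_\ell^{-1}\sum_i\Upsilon_\ell^i(u)\Upsilon_\ell^i(u').
\end{equation}
Write $x=\|x\|\hat x$ with $\hat x$ a unit vector. We use expansions
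\begin{equation}\label{eq:exp}
\tilde k(x,y)=\sum_{\ell=0}^L\lambda(\|x\|)^TB_\ell\,\lambda(\|y\|)\,\hat C_\ell(\hat x^T\hat y),\qquad
B_\ell=\sum_{j=1}^J\sigma_{\ell j}v_{\ell j}v_{\ell j}^T,
\end{equation}
where $L=\cO(dp)$, $J=\cO(p)$, and $\lambda(\rho)\in\R^J$ is a vector of interpolation weights. By~\eqref{eq:add}, $\tilde k(x,y)=\ip{f(x)}{g(y)}$ for
\begin{equation}\label{eq:feat}
f(x)_{\ell ji}=\sqrt{|\sigma_{\ell j}|/H_\ell}\;\big(\lambda(\|x\|)^Tv_{\ell j}\big)\Upsilon_\ell^i(\hat x),\qquad
g(y)_{\ell ji}=\sgn(\sigma_{\ell j})f(y)_{\ell ji}.
\end{equation}

These are path vectors if we use the standard separated basis~\cite[Section 1.5]{DX}. In two variables it consists of $1$ and the real and imaginary parts of $\sqrt2(u_1+\mathrm iu_2)^\ell$, $\ell\ge1$. For $j\ge3$, put $\varrho_j^2=u_1^2+\dots+u_j^2$. The basis polynomials of degree $\ell$ in $j$ variables are
\begin{equation}\label{eq:GT}
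\Big[c_{j\ell\ell'}\,\varrho_j^{\ell-\ell'}C_{\ell-\ell'}^{(\ell'+j/2-1)}(u_j/\varrho_j)\Big]\,Y(u_1,\dots,u_{j-1}),\qquad0\le\ell'\le\ell,
\end{equation}
where $Y$ runs over the basis of degree $\ell'$ in $j-1$ variables and $c_{j\ell\ell'}$ is an explicit normalizing constant.

For $2\le j\le d$, give layer $j-1$ one vertex for each degree $0,\dots,L$. Join the source to layer $1$ by one edge for each two-variable basis function, weighted by its value. For $j\ge3$, join $\ell'$ in layer $j-2$ to $\ell$ in layer $j-1$, with the bracket in~\eqref{eq:GT} as weight. The products along the paths that reach vertex $\ell$ of layer $d-1$ are then the values $\Upsilon_\ell^i(\hat x)$. Join that vertex to the sink by $J$ edges carrying the remaining factors of~\eqref{eq:feat}. The depth is $d$ and the width is $\cO(dL^2+LJ)$.

It remains to choose the coefficients well. The appendices prove the following.

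\begin{proposition}\label{prop:exp}
In each case of Theorem~\ref{thm:main}, one can compute within the stated time path vectors $f_1,\dots,f_N,g_1,\dots,g_N$ on a common graph, with these properties.
\begin{enumerate}
\item[(a)] The depth is $d$, the width is $\poly(d,p)$, and $|k_p(\|x_i-y_j\|)-\ip{f_i}{g_j}|\le0.86\eps$. For some integer $1\le r'\le2r_\BB(\eps/2)$, all $2N$ vectors are within squared distance $19\eps\sqrt{r'}$ of one subspace of dimension at most $12r'$.
\item[(b)] The depth is $d$, the width is $\poly(d,p)$, $f_i=g_i$, and $|K_{ij}-\ip{f_i}{f_j}|\le\eps/2$.
\item[(c)] As in (b), but with depth $d+1$ and width $\cO(d\log^3(dp/\eps))$.
\end{enumerate}
\end{proposition}

\subsection{Data-Dependent Compression of the Harmonics}
Let $f_1,\dots,f_n$, $n\ge2$, be path vectors of depth $h$ and width $\omega$, with Gram matrix $G$. For a set $S$ of indices, the component of $f_i$ orthogonal to all $f_s$, $s\in S$, is
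\[
f_i^S=f_i-\sum_{s\in S}(G_{iS}G_{SS}^+)_s\,f_s .
\]
By linearity, $Zf_i^S$ can be computed from sketches of path vectors. In the identity
\begin{equation}\label{eq:split}
G_{ij}=G_{iS}G_{SS}^+G_{Sj}+\ip{f_i^S}{f_j^S}
\end{equation}
we replace the last term by $\ip{Zf_i^S}{Zf_j^S}$. Let $\mathbf Z$ have rows $Zf_i$, and put $A=G_{SS}^+\mathbf Z_{S,:}$. The resulting matrix is $FWF^T$, where
\begin{equation}\label{eq:FW}
F=\begin{pmatrix}G_{:,S}&\mathbf Z\end{pmatrix},\qquad
W=\begin{pmatrix}G_{SS}^++AA^T&-A\\-A^T&I\end{pmatrix}\succeq0 .
\end{equation}
Algorithm~\ref{alg} chooses $S$ and the size of the sketch.

\begin{algorithm}[t]
\caption{Compression of path vectors}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: path vectors $f_1,\dots,f_n$, tolerance $\eps$.
\STATE \textbf{Output}: $F,W$ with $G\approx FWF^T$.
\STATE $\tau\gets2\lceil10\log_2n\rceil$
\FOR{$m=1,2,4,\dots$}
  \STATE $\mathcal I\gets\{1,\dots,n\}$, \ $S\gets\emptyset$
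  \FOR{$\lceil5\log_2n\rceil$ rounds, while $\mathcal I\ne\emptyset$}
    \STATE $S'\gets$ the set of $4m$ independent uniform draws from $\mathcal I$; \ $S\gets S\cup S'$
    \STATE draw a fresh sketch $Z$ of size $\lceil4C_0^2\tau\rceil$
    \STATE delete from $\mathcal I$ every $i$ with $\|Zf_i^{S'}\|^2\le2\eps\sqrt m$
  \ENDFOR
  \IF{$\mathcal I=\emptyset$}
    \STATE draw a fresh sketch $Z$ of size $\lceil(80C_0)^2m\tau\rceil$ and \textbf{return} $F,W$ from~\eqref{eq:FW}
  \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Call a list of vectors \emph{$\beta$-independent} if each has squared distance greater than $\beta$ from the span of the others. This property passes to sublists. Define
\[
m_\eps=\min\{m\ge1:\ \text{no $m$ of the $f_i$ form an $\eps\sqrt m$-independent list}\}.
\]
Then $m_\eps\le n+1$, and the defining condition holds for every $m\ge m_\eps$. The next lemma ties $m_\eps$ to the optimal rank.

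\begin{lemma}\label{lem:indep}
\begin{enumerate}
\item[(i)] If $\rank_\eta(G)\le r$, then no $2r$ of the vectors are $4\eta\sqrt r$-independent.
\item[(ii)] If all the vectors are within squared distance $\delta$ of a subspace of dimension at most $r$, then no $2r$ of them are $4\delta$-independent.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $2r$ vectors are $\beta$-independent, and let $\mu_1\ge\dots\ge\mu_{2r}>0$ be the eigenvalues of their Gram matrix. The diagonal entries of its inverse are the reciprocals of the squared distances in the definition. Hence $\sum_j\mu_j^{-1}<2r/\beta$.

In (i), this Gram matrix is within Frobenius distance $2r\eta$ of a matrix of rank at most $r$, so $\sum_{j>r}\mu_j^2\le(2r\eta)^2$. By H\"older's inequality,
\[
r^3\le\Big(\sum_{j>r}\mu_j^{-1}\Big)^2\sum_{j>r}\mu_j^2<16r^4\eta^2/\beta^2,
\]
so $\beta<4\eta\sqrt r$. In (ii) we have $\sum_{j>r}\mu_j\le2r\delta$. Cauchy--Schwarz gives $r^2<(2r/\beta)(2r\delta)$, so $\beta<4\delta$.
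\end{proof}

\subsection{Error and Rank}
\begin{proposition}\label{prop:comp}
With probability at least $1-1/n$, Algorithm~\ref{alg} stops with $m\le2m_\eps$ and $\|G-FWF^T\|_{\max}\le\eps/20$. The matrix $F$ has $R=\Theta(m\log n)$ columns.
\end{proposition}
\begin{proof}
Call an estimate $\|Zf_i^{S'}\|^2$ accurate if it lies between $\frac12$ and $\frac32$ times $\|f_i^{S'}\|^2$. By Lemma~\ref{lem:sketch}, each estimate is inaccurate with probability at most $n^{-20}$, conditionally on everything drawn before $Z$.

Let $m^*$ be the first power of two that is at least $m_\eps$, and consider a round with $m=m^*$. Add one more uniform draw $i$ from $\mathcal I$ to the $4m$ draws. In this list of $4m+1$ vectors, mark those at squared distance greater than $\eps\sqrt m$ from the span of all the others. The marked vectors are $\eps\sqrt m$-independent, so there are fewer than $m$ of them. By exchangeability,
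\[
\Pr\big[\|f_i^{S'}\|^2>\eps\sqrt m\big]<1/4 .
\]
An index with $\|f_i^{S'}\|^2\le\eps\sqrt m$ and an accurate estimate is deleted. So each round at least halves the expected size of $\mathcal I$, and the algorithm continues past $m^*$ with probability at most $n^{-4}$.

Since $m^*\le2n$, at most $12n^3\le n^7$ estimates are made with $m\le m^*$. All are accurate except with probability $n^{-13}$. In that event every deleted index has $\|f_i^S\|^2\le\|f_i^{S'}\|^2\le4\eps\sqrt m$. The final sketch is fresh, so Lemma~\ref{lem:sketch} and~\eqref{eq:split} bound all entries of the error by
\[
\frac{C_0}{80C_0\sqrt m}\cdot4\eps\sqrt m=\frac\eps{20},
\]
except with probability $n^{-18}$. The three failure probabilities sum to less than $1/n$. Finally, $|S|=\cO(m\log n)$ and the final sketch has size $\Theta(m\log n)$.
\end{proof}

\begin{proof}[Proof of the error and rank bounds in Theorem~\ref{thm:main}]
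In cases (b) and (c), run Algorithm~\ref{alg} on the $N$ vectors of Proposition~\ref{prop:exp}, and take $U=V=F$. The error is at most $\eps/2+\eps/20$. Since $\|G-K\|_{\max}\le\eps/2$, we have $\rank_{3\eps/2}(G)\le\rank_\eps(K)=r$. By Lemma~\ref{lem:indep}(i), no $2r$ vectors are $6\eps\sqrt r$-independent. Hence $m_\eps\le36r$.

In case (a), run it on all $2N$ vectors. Let $U$ and $V$ consist of the rows of $F$ belonging to the $f_i$ and the $g_j$ respectively. The error is at most $0.86\eps+\eps/20+\eps/20$. By Lemma~\ref{lem:indep}(ii), no $24r'$ vectors are $76\eps\sqrt{r'}$-independent. Hence $m_\eps\le76^2r'=\cO(r)$.

In all cases Proposition~\ref{prop:comp} gives $R=\cO(r\log N)$.
\end{proof}

\begin{remark}\label{rem:char}
Every vector is a path vector of depth one. So Lemma~\ref{lem:indep}(i) and Proposition~\ref{prop:comp} show that $m_\eps/16\le\rank_\eps(G)\le\cO(m_\eps\log n)$ for every positive semidefinite $n\times n$ matrix $G$.
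\end{remark}

\subsection{Complexity}
A round of Algorithm~\ref{alg} spends $\cO(nm\omega)$ on inner products, $\cO(m^3)$ on a pseudoinverse, $\cO(n\tau\omega b^2)$ on sketching, and $\cO(nm\tau)$ on the sketched residuals. Random matrices are needed only for the at most $n\omega$ edges in use, so generating them fits in the same bound. The final step costs $\cO(nR\omega b^2+R^3)$. Summing over the rounds and the values of $m$, with $b=h\tau$, gives
\[
\cO\big(nR\,\omega h^2\log^3n+R^3\big).
\]
Substituting the depths and widths of Proposition~\ref{prop:exp} completes the proof of Theorem~\ref{thm:main}. A product of $UWV^T$ with a vector costs $\cO(NR+R^2)$. If two factors are preferred, $UW$ can be formed in time $\cO(NR^2)$.

\begin{remark}
For fixed $k,d,\eps$ the time can be made strictly linear in $N$. Markov's polynomial inequality gives $|k_p'|\le2p^2$ on $[-1,1]$. Take a grid whose cells have diameter $\eps/(400p^2)$, and replace the points of each dataset in each cell by one of them. This changes the entries for $k_p$ by at most $\eps/100$ and those for $k$ by at most $0.11\eps$. The error bounds above have room for this. Up to an additive cost of $\cO(N(d+R))$, we may thus replace $N$ throughout Theorem~\ref{thm:main} by some $N'\le N$ with $\log N'=\cO(d\log(dp/\eps))$.
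\end{remark}

\subsection{Limitations}
Part (a) competes with the worst dataset in the ball, and not with the given one. There is a complexity-theoretic reason for this. The randomized Orthogonal Vectors conjecture states that, for every $\gamma>0$, no word-RAM algorithm decides in time $N^{2-\gamma}\poly(D)$ whether two sets of $N$ vectors in $\{0,1\}^D$ contain an orthogonal pair, one from each set. It follows from the randomized Strong Exponential Time Hypothesis~\cite{Wil}.

\begin{proposition}\label{prop:hard}
Assume this conjecture and let $0<\gamma<1$. No word-RAM algorithm returns, with probability $2/3$, a factorization with $\|K-UWV^T\|_{\max}\le\eps$ in time
\[
N^{2-\gamma}\poly(\rank_\eps(K),d,p,\log(N/\eps)),
\]
either (i) for all polynomial isotropic kernels with $\cX=\cY$, or (ii) for all Gaussian kernels with arbitrary $\cX,\cY$.
\end{proposition}
\begin{proof}
Put $M=4D+4$. Map the vectors $a$ of the first set and $b$ of the second to the points
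\[
x_a=(a,\mathbf1-a,\mathbf0,0)/\sqrt M,\qquad y_b=(-b,\mathbf0,\mathbf1-b,1)/\sqrt M
\]
of $\BB\subset\R^{3D+1}$. Then $M\|x_a-y_b\|^2=2D+1+2a^Tb$. Within either set, $M$ times any squared distance is an even integer.

For (i), let $Q$ be the polynomial of degree $M$ that equals $1$ at $2D+1$ and vanishes at the other integers in $[0,M]$. Use all $2N$ points, $k(s)=M^{-M}Q(Ms^2)$, and $\eps=M^{-M}/(8N^2)$. If there is no orthogonal pair, then $K=0$. Otherwise the entries of $K$ sum to at least $16N^2\eps$. The approximation changes this sum by at most $4N^2\eps$.

For (ii), use $k(s)=(2N)^{-Ms^2}$ and $\eps=(2N)^{-2D-3}$. Taylor expansion allows $p=\cO(D\log N)$. If there is no orthogonal pair, then $\|K\|_{\max}\le\eps$ and the entries of the approximation sum to at most $2N^2\eps$. Otherwise some entry of $K$ equals $4N^2\eps$, and they sum to at least $3N^2\eps$.

In both cases $\rank_\eps(K)=1$ when there is no orthogonal pair. Run the algorithm with the time budget for that value, and report a pair if it overruns. Otherwise decide from $\mathbf1^TUWV^T\mathbf1$. The total time is $N^{2-\gamma}\poly(D,\log N)$, contradicting the conjecture.
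\end{proof}

Our constants are large, and the analysis assumes exact arithmetic. In low dimension HDF may well give the smaller rank. Its rank is known after its radial step, before any harmonic is evaluated, so one can always keep the smaller of the two factorizations.

\section{Examples}
We report no numerical experiments. Two consequences show how the theorem adapts to structure that it is not told about.

\subsection{Mat\'ern Kernels}
Fix $d$, the lengthscale and the smoothness $\nu$. By the standard power function estimate~\cite[Chapter 11]{Wen}, the feature vectors of all points of $\BB$ lie within squared distance $\cO(m^{-2\nu/d})$ of the span of $m$ of them. This gives the usual Nystr\"om rank $\cO(\eps^{-d/(2\nu)})$. The same estimate, with Lemma~\ref{lem:indep}(ii) and Remark~\ref{rem:char}, gives $\rank_\eps(K)=\cO(\eps^{-2d/(d+4\nu)}\log N)$. Theorem~\ref{thm:main}(c) therefore returns
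\[
R=\cO\big(\eps^{-2d/(d+4\nu)}\log^2N\big).
\]
For $d=5$ and $\nu=3/2$, one of the settings of~\cite{RD}, the exponent of $1/\eps$ is $10/11$. It is $5/3$ in the Nystr\"om bound and $2$ for random Fourier features.

\subsection{Data of Low Intrinsic Dimension}
Take a Gaussian or Cauchy kernel of fixed lengthscale, so that $p=\cO(\log(1/\eps))$. Suppose $\cX=\cY$ lies in the image of a polynomial map $\R^{d_0}\to\R^d$, with $d_0$ and the degree fixed. Then $k_p(\|x-y\|)$ is a polynomial of degree $\cO(p)$ in the parameters, so $\rank_\eps(K)=\cO(p^{d_0})$, as in~\cite{AP}. Without knowing the map, the algorithm returns rank $\cO(\log^{d_0}(1/\eps)\log N)$ for every $d$. The compression in HDF sees only the norms of the points and cannot use this structure.

\section{Conclusion}
Hyperspherical harmonics can be compressed at a cost polynomial in the dimension and the degree. The resulting rank is within a logarithmic factor of the optimum for every positive semidefinite isotropic kernel and every dataset. For general isotropic kernels it is within the same factor of the worst-case optimum at half the tolerance. We do not know whether the factor $\log N$ can be removed. A numerically stable implementation is also left open.

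\appendix
\section{Derivation of the Analytic Expansion}\label{app:exp}
We set up~\eqref{eq:exp} and prove Proposition~\ref{prop:exp}(b). The starting point is a reproducing formula of de la Vall\'ee Poussin type. Put $\theta=e^{1/12}$.

\begin{lemma}\label{lem:vp}
Let $q\ge1$ and $q'=6(d-1)q$. Define $E_j=\sum_{\ell\le j}H_\ell\hat C_\ell$ and $\mathcal V=E_{q'}E_{q'+q}/E_{q'}(1)$. Let nodes $u_i$ and weights $\beta_i>0$ form a cubature rule on $S^{d-1}$ that is exact to degree $2q'+2q$. Then for every $u\in S^{d-1}$ and every polynomial $\phi$ of degree at most $q$,
\[
\phi(u)=\sum_i\beta_i\mathcal V(u^Tu_i)\phi(u_i),\qquad\sum_i\beta_i|\mathcal V(u^Tu_i)|\le\theta .
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:add}, $E_j$ is the reproducing kernel for polynomials of degree at most $j$ on the sphere, and $E_j(1)=\mathbf H_j$. Applying $E_{q'+q}$ to the polynomial $u'\mapsto E_{q'}(u^Tu')\phi(u')$ gives the identity. By Cauchy--Schwarz and exactness, the second sum is at most $(\mathbf H_{q'+q}/\mathbf H_{q'})^{1/2}$. Each binomial coefficient in $\mathbf H_{q'}$ is $1/(d-1)!$ times a product of $d-1$ factors $q'+l$ with $l\ge0$. So the sum is at most $(1+q/q')^{(d-1)/2}\le\theta$.
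\end{proof}

Apply the lemma on the circle, with $16q$ equally spaced nodes, to polynomials in the first coordinate. We obtain explicit weights $\lambda_i^{(q)}(t)$, for $t\in[-1,1]$, such that every polynomial $\phi$ of degree at most $q$ satisfies
\begin{equation}\label{eq:1d}
\phi(t)=\sum_{i=0}^{8q}\lambda_i^{(q)}(t)\,\phi\Big(\cos\frac{i\pi}{8q}\Big),\qquad\sum_i|\lambda_i^{(q)}(t)|\le\theta .
\end{equation}

\paragraph{Discretization.}
Set $J=8p+1$ and $L=(12d-11)p/2$, which is the degree of $\mathcal V$ for $q=p/2$. For $0\le a,b\le8p$ define
\[
\rho_a=\tfrac14\Big(1+\cos\frac{a\pi}{8p}\Big),\qquad\lambda_a(\rho)=\lambda_a^{(p)}(4\rho-1),\qquad
k_{ab}(t)=k_p\Big(\sqrt{\rho_a^2+\rho_b^2-2\rho_a\rho_bt}\Big).
\]
Since $k_p$ is even, $k_p(\|x-y\|)$ has degree at most $p$ in each of $\|x\|$ and $\|y\|$, and degree at most $p/2$ in $\hat x^T\hat y$. Therefore
\[
k_p(\|x-y\|)=\sum_{a,b}\lambda_a(\|x\|)\lambda_b(\|y\|)\,k_{ab}(\hat x^T\hat y).
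\]
A \emph{family} is a tuple $B=(B_0,\dots,B_L)$ of symmetric $J\times J$ matrices. Put $B_{ab}(t)=\sum_\ell B_\ell(a,b)\hat C_\ell(t)$. Call $B$ \emph{$\eta$-accurate} if $|B_{ab}(t)-k_{ab}(t)|\le\eta$ for all $a,b$ and all $t=\cos(i\pi/8L)$, $0\le i\le8L$. These are $\poly(d,p)$ linear inequalities. By~\eqref{eq:1d} they imply $|B_{ab}-k_{ab}|\le\theta\eta$ on $[-1,1]$, and hence the kernel~\eqref{eq:exp} satisfies
\begin{equation}\label{eq:acc}
|\tilde k(x,y)-k_p(\|x-y\|)|\le\theta^3\eta\qquad(x,y\in\BB).
\end{equation}
Once $B$ and its decomposition are known, the edge weights of Section~\ref{sec:exp} cost $\poly(d,p)$ per point.

\paragraph{Averaging an arbitrary approximation.}
Fix a cubature rule as in Lemma~\ref{lem:vp} with $q=p/2$. One exists by Carath\'eodory's theorem, and it is used only in the analysis. Let $A$ be any matrix with $|A_{(a,i),(b,j)}-k_{ab}(u_i^Tu_j)|\le\eta$. Define a kernel on $\Omega=\{0,\dots,8p\}\times S^{d-1}$ by
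\[
A'_{ab}(u,u')=\sum_{i,j}\beta_i\beta_j\,\mathcal V(u^Tu_i)\,\mathcal V(u'^Tu_j)\,A_{(a,i),(b,j)} .
\]
Its rank is at most that of $A$, and it has degree at most $L$ in each of $u,u'$. By Lemma~\ref{lem:vp},
\begin{equation}\label{eq:Aprime}
|A'_{ab}(u,u')-k_{ab}(u^Tu')|\le\theta^2\eta .
\end{equation}
The average of $A'_{ab}(Ou,Ou')$ over orthogonal matrices $O$ is a polynomial in $u^Tu'$ of degree at most $L$, and it still satisfies~\eqref{eq:Aprime}. Averaging preserves the trace on the harmonics of each degree. So by~\eqref{eq:add} the coefficient of $\hat C_\ell$ in this polynomial is
\begin{equation}\label{eq:Abar}
\sum_i\iint A'_{ab}(u,u')\,\Upsilon_\ell^i(u)\Upsilon_\ell^i(u')\,du\,du'.
\end{equation}
Let $\bar A_\ell$ be the symmetric part of the $J\times J$ matrix~\eqref{eq:Abar}. Since $k_{ab}=k_{ba}$, the family $\bar A$ is $\theta^2\eta$-accurate. If $A\succeq0$, then every $\bar A_\ell\succeq0$.

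\begin{proof}[Proof of Proposition~\ref{prop:exp}(b)]
Take for $A$ the matrix of $k$ on the points $\rho_au_i$, so that $\eta=\eps/20$. Then $\bar A$ is positive semidefinite and $0.06\eps$-accurate. Consider the convex set of positive semidefinite $(\eps/10)$-accurate families. Since $|\hat C_\ell|\le1$, it contains a ball of radius $\eps/\poly(d,p)$ around $(\bar A_\ell+\frac{\eps}{100(L+1)}I)_\ell$. It is bounded, because the constraint at $t=1$ gives $\sum_\ell B_\ell(a,a)\le2$. The ellipsoid method finds a member in time $\poly(d,p,\log(1/\eps))$. Use the eigendecompositions of its blocks in~\eqref{eq:exp}. Then $f=g$, and by~\eqref{eq:cheb} and~\eqref{eq:acc} the error is at most $\theta^3\eps/10+\eps/20<\eps/2$.
\end{proof}

\section{Choosing the Expansion for an Indefinite Kernel}\label{app:indef}
We prove Proposition~\ref{prop:exp}(a). In this appendix $r$ denotes a trial value, which runs through $1,2,4,\dots$. We describe a procedure and a test for its success, and show that it succeeds in time $\poly(r,d,p,\log(1/\eps))$ whenever $r\ge r_\BB(\eps/2)$. A trial that fails or exceeds this budget is abandoned. The first successful value is $r'$.

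\paragraph{The potential.}
Put
\[
\delta=16\eps\sqrt r,\qquad\delta_0=\frac{\delta}{2(L+1)},\qquad c_\ell=\min(H_\ell,13r),
\]
and let $\kappa$ be the least even integer with $2^{\kappa-1}\ge13rJ(L+1)$. Define two convex sets of families:
\begin{align*}
\mathcal B&=\{B:\ B\text{ is $\tfrac23\eps$-accurate, and }\|B_\ell\|_{\max}\le2\eps\sqrt r\text{ whenever }H_\ell\ge2r\},\\
\mathcal P&=\{P:\ P_\ell\succeq\delta_0I\text{ for all }\ell,\text{ and }\textstyle\sum_\ell P_\ell(a,a)\le\delta\text{ for all }a\}.
\end{align*}
For $(B,P)\in\mathcal B\times\mathcal P$, solve $B_\ell w_{\ell j}=\sigma_{\ell j}P_\ell w_{\ell j}$ with $P_\ell$-orthonormal eigenvectors, and set $v_{\ell j}=P_\ell w_{\ell j}$. Then
\begin{equation}\label{eq:pencil}
B_\ell=\sum_j\sigma_{\ell j}v_{\ell j}v_{\ell j}^T,\qquad P_\ell=\sum_jv_{\ell j}v_{\ell j}^T,\qquad P_\ell^{-1}=\sum_jw_{\ell j}w_{\ell j}^T .
\end{equation}
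Let $\psi(\sigma)=\kappa^{-1}\log(1+\sigma^\kappa)$ and $\pi_{\ell j}=\sigma_{\ell j}\psi'(\sigma_{\ell j})=\sigma_{\ell j}^\kappa/(1+\sigma_{\ell j}^\kappa)$. Define
\[
\Phi(B,P)=\sum_{\ell,j}c_\ell\,\psi(\sigma_{\ell j}),\qquad\Sigma=\sum_{\ell,j}c_\ell\,\pi_{\ell j}.
\]
The trial \emph{succeeds} if it finds a pair with $\Sigma\le6r$. The function $\Phi$ is not convex, but we will show that every nearly stationary point passes this test.

\paragraph{Success suffices.}
Use the decomposition~\eqref{eq:pencil} in~\eqref{eq:feat}. By~\eqref{eq:acc} the error is at most $\frac23\theta^3\eps<0.86\eps$. A pair $(\ell,j)$ with $|\sigma_{\ell j}|\ge1$ has $\pi_{\ell j}\ge1/2$, so the weights $c_\ell$ of these pairs sum to at most $12r$. In particular each of them has $c_\ell=H_\ell$. They therefore account for at most $12r$ coordinates of $f(x)$. By~\eqref{eq:add} and~\eqref{eq:pencil}, the other coordinates have squared norm at most
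\[
\lambda^T\Big(\sum_\ell P_\ell\Big)\lambda\le\delta\|\lambda\|_1^2\le\theta^2\delta<19\eps\sqrt r,\qquad\lambda=\lambda(\|x\|).
\]
The same holds for $g(y)$. This is the assertion of Proposition~\ref{prop:exp}(a).

\paragraph{A feasible competitor.}
From now on let $r\ge r_\BB(\eps/2)$. We will twice use the inequality
\begin{equation}\label{eq:trace}
|\tr(X_1+X_2)|\le r\|X_1\|_2+\sqrt r\,\|X_2\|_F\qquad\text{if }\rank(X_1+X_2)\le r .
\end{equation}
It follows by multiplying both terms by the orthogonal projector onto the range of $X_1+X_2$.

Choose $A$ of rank at most $r$ within $\eps/2$ of the matrix of $k$ on the points $\rho_au_i$. Construct $A'$ and $\bar A$ as in Appendix~\ref{app:exp}. Here $\eta=0.55\eps$, so $\theta^2\eta\le0.65\eps$.

Fix $a,b$ and a degree $\ell$ with $H_\ell\ge2r$. The kernel $k_{ab}(u^Tu')$ acts on harmonics of degree $\ell$ as a scalar $\xi$. So the compression of $A'_{ab}$ to these harmonics is $\xi I+E$, with $\|E\|_F\le0.65\eps$ by~\eqref{eq:Aprime}. This matrix has rank at most $r$. On its null space, which has dimension at least $r$, $E$ acts as $-\xi$. Hence $|\xi|\sqrt r\le0.65\eps$. Now~\eqref{eq:trace} bounds the trace~\eqref{eq:Abar} by $1.3\eps\sqrt r$ in absolute value. It follows that $\mathcal B$ contains a ball of radius $\eps/\poly(d,p)$ around $\bar A$. The set $\mathcal P$ contains such a ball around $(\frac32\delta_0I)_\ell$.

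\paragraph{Finding a nearly stationary point.}
By~\eqref{eq:add}, a polynomial $\sum_\ell\xi_\ell\hat C_\ell$ bounded by $\eta$ on $[-1,1]$ satisfies $\sum_\ell\xi_\ell^2/H_\ell\le\eta^2$. Use this for degrees with $H_\ell<2r$, and the definition of $\mathcal B$ for the others. It shows that members of $\mathcal B$ have entries of size at most $3\sqrt r$, and that two members differ entrywise by at most $4\eps\sqrt r\le\delta$. Two members of $\mathcal P$ differ entrywise by at most $2\delta$. In particular the ellipsoid method applies to both sets, and
\[
0\le\Phi\le\poly(r,d,p)\log(1/\eps).
\]

Since $1+\sigma^\kappa=\prod_{\zeta^\kappa=-1}(1-\zeta\sigma)$, we can write
\[
\Phi=\sum_\ell c_\ell\Big(\frac1\kappa\sum_{\zeta^\kappa=-1}\log|\det(P_\ell-\zeta B_\ell)|-\log\det P_\ell\Big).
\]
Its derivative in a direction $(\dot B,\dot P)$ is
\begin{equation}\label{eq:deriv}
\sum_{\ell,j}c_\ell\Big(\psi'(\sigma_{\ell j})\,w_{\ell j}^T\dot B_\ell w_{\ell j}-\pi_{\ell j}\,w_{\ell j}^T\dot P_\ell w_{\ell j}\Big).
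\end{equation}
For real $\sigma$ we have $|1-\zeta\sigma|\ge|\operatorname{Im}\zeta|\ge2/\kappa$. Hence $\|(P_\ell-\zeta B_\ell)^{-1}\|_2\le\kappa/\delta_0$, and also $\|P_\ell^{-1}\|_2\le1/\delta_0$. The second derivative of $\log|\det X|$ in direction $\dot X$ is $-\operatorname{Re}\tr((X^{-1}\dot X)^2)$. So along any segment in $\mathcal B\times\mathcal P$, parametrized by $[0,1]$, we have $|\Phi''|\le\Lambda$ for an explicit $1\le\Lambda\le\poly(r,d,p)$.

Run the Frank--Wolfe method from any feasible pair. At each step, minimize~\eqref{eq:deriv} to additive accuracy $1/2$ over the directions $(B'-B,P'-P)$ with $(B',P')\in\mathcal B\times\mathcal P$. If the value found is at most $-1/2$, move a fraction $1/(2\Lambda)$ along that direction. This lowers $\Phi$ by at least $1/(8\Lambda)$. Otherwise stop. After $\poly(r,d,p)\log(1/\eps)$ steps we reach a pair at which all these directions have derivative at least $-1$. Taking $(B',P')=(\bar A,P)$, and then $B'=B$, gives
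\begin{align}
\sum_{\ell,j}c_\ell\,\psi'(\sigma_{\ell j})\,w_{\ell j}^T\bar A_\ell w_{\ell j}&\ge\Sigma-1,\label{eq:stB}\\
\sum_{\ell,j}c_\ell\,\pi_{\ell j}\,w_{\ell j}^TP'_\ell w_{\ell j}&\le\Sigma+1\qquad\text{for all }P'\in\mathcal P.\label{eq:stP}
\end{align}

\paragraph{This point succeeds.}
We first turn~\eqref{eq:stP} into a measure on the radii. Let
\[
\Theta_\ell=c_\ell\sum_j|\psi'(\sigma_{\ell j})|\,w_{\ell j}w_{\ell j}^T .
\]
Separating the cases $|\sigma_{\ell j}|\ge1/2$ and $|\sigma_{\ell j}|<1/2$ shows that $|\psi'(\sigma_{\ell j})|\le2\pi_{\ell j}+2^{1-\kappa}$. Let $Q_\ell\succeq0$ satisfy $\sum_\ell Q_\ell(a,a)\le\delta/2$ for all $a$. Then $(Q_\ell+\delta_0I)_\ell\in\mathcal P$, so~\eqref{eq:stP} and~\eqref{eq:pencil} give
\[
\sum_\ell\tr(\Theta_\ell Q_\ell)\le2(\Sigma+1)+2^{1-\kappa}\,13r\sum_\ell\tr(P_\ell^{-1}Q_\ell)\le2\Sigma+3 .
\]
The last step uses $\sum_\ell\tr(P_\ell^{-1}Q_\ell)\le J\delta/(2\delta_0)=J(L+1)$. Maximizing the left side over $Q$ is a strictly feasible semidefinite program. Its dual minimizes $\frac\delta2\tr D$ over diagonal $D$ with $D\succeq\Theta_\ell$ for all $\ell$. After a small perturbation, we obtain a positive diagonal matrix $D$ with
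\begin{equation}\label{eq:D}
D\succeq\Theta_\ell\quad(0\le\ell\le L),\qquad\tr D\le(4\Sigma+8)/\delta .
\end{equation}

Give the $a$th sphere of $\Omega$ the uniform measure of mass $D_{aa}$. Regard $A'$ and the kernel $B_{ab}(u^Tu')$ as integral operators $A'$ and $B$ on $L^2(\Omega)$. Their kernels differ by at most $0.65\eps+\frac23\theta\eps\le2\eps$. So $A'-B$ has Hilbert--Schmidt norm at most $2\eps\tr D$. Let $\mathcal F$ be the operator into $L^2(\Omega)$ whose columns, indexed by $(\ell,j,i)$, are the functions
\[
(a,u)\mapsto\sqrt{c_\ell|\psi'(\sigma_{\ell j})|}\;D_{aa}^{-1}\,w_{\ell j}(a)\,\Upsilon_\ell^i(u).
\]
Let $\mathcal S$ be the diagonal matrix of the signs $\sgn\sigma_{\ell j}$, with the same index set. Orthonormality of the harmonics gives three facts.
\begin{itemize}
\item $\|\mathcal F\|\le1$. Indeed, the block of $\mathcal F\mathcal F^*$ belonging to $\Upsilon_\ell^i$ is unitarily equivalent to $D^{-1/2}\Theta_\ell D^{-1/2}\preceq I$.
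\item By~\eqref{eq:add}, $\mathcal S\mathcal F^*B\mathcal F$ is diagonal, with entries $c_\ell\pi_{\ell j}/H_\ell\in[0,1]$.
\item By~\eqref{eq:Abar}, the trace of $\mathcal S\mathcal F^*A'\mathcal F$ is the left side of~\eqref{eq:stB}.
\end{itemize}
The last matrix has rank at most $r$. Apply~\eqref{eq:trace} with $X_1=\mathcal S\mathcal F^*B\mathcal F$ and $X_2=\mathcal S\mathcal F^*(A'-B)\mathcal F$, and use~\eqref{eq:D}:
\[
\Sigma-1\le r+2\eps\sqrt r\,\tr D\le r+\Sigma/2+1 .
\]
Thus $\Sigma\le2r+4\le6r$, and the trial succeeds. \qed

\section{Expansion of Gaussian Mixtures}
We prove Proposition~\ref{prop:exp}(c). Here Cartesian coordinates give a smaller graph than spherical ones. The mass of $\mu$ is $k(0)\le1$. We make three approximations, each with error at most $\eps/6$.

\paragraph{Removing short scales.}
Let $s_0=\eps/(40p^2)$. From~\eqref{eq:cheb} and $|k_p'|\le2p^2$ we get $k(0)-k(s_0)\le0.15\eps$. Let $\alpha_*$ be the first power of two that is at least $4/s_0^2$. Then
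\[
\mu((\alpha_*,\infty))\le\frac{k(0)-k(s_0)}{1-e^{-4}}\le\frac\eps6,
\]
and we discard this part of $\mu$.

\paragraph{Quadrature.}
Split $[0,\alpha_*]$ into $[0,1]$ and $\cO(\log(p/\eps))$ intervals $(2^i,2^{i+1}]$. Fix $s\in[0,1]$. On each interval, $\alpha\mapsto e^{-\alpha s^2}$ is within $2^{-q}$ of its Taylor polynomial of degree $q-1$ about the midpoint $c$. For $[0,1]$ this is the Lagrange remainder bound. For the other intervals it follows from Cauchy's estimates, since the function is bounded by $1$ on the complex disc $|\alpha-c|\le c$, while the interval has radius $c/3$.

On each interval, replace $\mu$ by its Gauss rule with $\cO(\log(1/\eps))$ nodes, or keep its atoms if it is supported on fewer points. The rule is computed from the moments and has positive weights. We obtain
\[
\sum_{j=1}^{j_*}\mu_je^{-\alpha_js^2},\qquad\mu_j>0,\quad\alpha_j\ge0,\quad\sum_j\mu_j\le1,\quad j_*=\cO(\log^2(p/\eps)),
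\]
with additional error at most $\eps/6$, in time $\cO(\log^4(p/\eps))$.

\paragraph{Features in one coordinate.}
For $0<\beta\le1$, $t\in\R$ and $i\in\mathbb Z$, put
\[
\phi_i(t)=(2\beta/\sqrt\pi)^{1/2}e^{-2(t-i\beta)^2}.
\]
Poisson summation gives, uniformly in $t$ and $t'$,
\[
\sum_i\phi_i(t)\phi_i(t')=e^{-(t-t')^2}\,\frac{2\beta}{\sqrt\pi}\sum_ie^{-4(i\beta-(t+t')/2)^2}
=e^{-(t-t')^2}\big(1+\cO(e^{-\pi^2/(4\beta^2)})\big).
\]
Set $\phi_i(t)$ to zero when $|t-i\beta|>1/\beta$. The part removed has Euclidean norm $\cO(e^{-2/\beta^2})$, and $\cO(\beta^{-2})$ entries remain. With a suitable $\beta^{-2}=\cO(\log(d/\eps))$, the truncated inner product is within $\eps/(12d)$ of $e^{-(t-t')^2}$. A product of $d$ such factors is then within $(1+\eps/(12d))^d-1\le\eps/6$ of the corresponding Gaussian in $\R^d$.

\paragraph{The graph.}
Use one branch for each $j\le j_*$. It starts with an edge of weight $\sqrt{\mu_j}$ from the source and continues through $d$ bundles of parallel edges to the sink. For a point with coordinates $x^{(1)},\dots,x^{(d)}$, edge $i$ of bundle $l$ has the truncated weight $\phi_i(\sqrt{\alpha_j}\,x^{(l)})$. Keep only the edges that some data point uses. The inner product of the path vectors of $x$ and $y$ is
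\[
\sum_j\mu_j\prod_{l=1}^d\sum_i\phi_i(\sqrt{\alpha_j}\,x^{(l)})\,\phi_i(\sqrt{\alpha_j}\,y^{(l)}),
\]
which is within $\eps/2$ of $k(\|x-y\|)$. The depth is $d+1$ and the width is $\cO(j_*d\beta^{-2})=\cO(d\log^3(dp/\eps))$. Each nonzero weight takes constant time to compute. \qed

\end{document}
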